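\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\qaex}{\textsc{Qaex}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\optcor}{optcor}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Quantum Agnostic Learning\\ of Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, SAPV and Bera gave a quantum algorithm that agnostically learns size-$t$ decision trees under the uniform marginal, in polynomial time and without membership queries. We give a self-contained proof of about two pages, with better bounds. Its only quantum step is a sign flip followed by Hadamard gates. If the labels are an arbitrary Boolean function of the instance, ordinary quantum examples suffice. If the labels are random, we need examples that carry two labels, which is less access than the original proof uses. Some such access appears necessary: we show that a learner for random labels from ordinary quantum examples alone would yield a polynomial-time quantum learner from \emph{classical} examples, and hence one for noisy parities of $\log n$ bits.
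\end{abstract}

\section{Introduction}

An agnostic learner for decision trees receives data from an unknown distribution $\D$ on $\{0,1\}^n\times\{-1,1\}$. It must predict the label almost as well as the best tree of size $t$, though its hypothesis need not be a tree. Throughout, the instance is uniformly distributed. Classically, the known polynomial-time algorithms all use membership queries (MQ), which ask for the label of a chosen instance \cite{GKK,KK,Fel}.

\medskip\noindent\textbf{Quantum examples in place of queries.}
Chatterjee, SAPV and Bera \cite{CSB} replace MQ by the quantum agnostic example oracle \qaex. Their main theorem (Theorem~1, made quantitative in their Section~4.1) gives a hypothesis whose correlation with the labels is within $t\eps+\eps$ of the optimum, where $t\eps\le 1/2$. Table~\ref{tab} lists its cost. The proof approximates the Bayes predictor by amplitude estimation, searches for a parity with an error-tolerant quantum Goldreich--Levin algorithm, and passes the result to a quantum booster.

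\begin{center}
\fbox{\parbox{0.75\textwidth}{\textbf{Question:} How much of this machinery, and how much access to the oracle, does the theorem need?}}
\end{center}

\begin{table}[t]
\centering\footnotesize
\caption{Cost of coming within $t\eps+\eps$ of the optimal correlation, omitting a factor $\log(1/\delta)$. Here $d$ is the VC-dimension parameter of \cite{CSB}. The forms of access are defined in Section~\ref{sec:prelim}.}
\label{tab}
\medskip
\begin{tabular}{lllll}
\toprule
Work & Labels & Access used & Queries & Time\\
\midrule
\cite{GKK,KK,Fel} & arbitrary & MQ & polynomial & polynomial\\
\cite{CSB} & arbitrary & labeling gate and inverse & $\tO(nt^5\sqrt d/\eps^6)$ & $\tO(n^3t^5\sqrt d/\eps^6)$\\
\midrule
This work & deterministic & ordinary quantum examples & $\tO(1/\eps^4)$ & $\tO(n/\eps^6)$\\
This work & arbitrary & two-label examples & $\tO(1/\eps^4)$ & $\tO(n/\eps^6)$\\
\bottomrule
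\end{tabular}
\end{table}

\subsection{Our Contributions and Technical Overview}

A \emph{two-label example} is a uniform superposition of instances in which the labeling step has been performed twice.

\begin{theorem}\label{thm:informal}
For every $\D$ with uniform marginal, size-$t$ decision trees can be agnostically learned from two-label examples, without MQ, in quantum time $\mathrm{poly}(n,t,1/\eps)$.
\end{theorem}

\subsubsection{The proof}
Fourier sampling sees amplitudes, whereas correlations depend on probabilities. An ordinary example has label amplitudes $\sqrt{\D(y|x)}$, so the two do not match. In a two-label example, the terms whose labels agree have amplitude $\D(y|x)$ itself. One sign flip at a random threshold then lets us Fourier sample the residual $y-h(x)$ of any current predictor $h$. We repeatedly correct $h$ by a sampled parity, or by $-\sign h$, until no correction helps. A single identity shows that $\sign h$ is then nearly optimal.

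There is no amplitude estimation, amplitude amplification, prefix search or swap test. We neither approximate the Bayes predictor nor build an oracle for relabeled examples. The quantum circuit is exact, and the only outside facts used are the Chernoff and Hoeffding bounds.

\subsubsection{The oracle, and what is not proved}
The \qaex{} oracle is defined in \cite{CSB} by the state it outputs, but the proof there uses more. Its Algorithm~2 estimates $\sqrt{\D(1|x)}$ for all $x$ in superposition, by appeal to \cite[Theorem~4]{BS}. That theorem is quoted as needing only a preparation of the whole state. In \cite{BS}, however, it assumes a circuit for each $x$, and runs these circuits and their inverses controlled on $x$. Here they are the circuits that prepare the label of $x$. Two forward uses of this controlled gate produce a two-label example. So Theorem~\ref{thm:informal} recovers the theorem of \cite{CSB}, for all label distributions, under the access on which its proof rests. For deterministic labels, copies of the \qaex{} state are enough.

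We do \emph{not} prove the statement under its most literal reading, in which the labels are arbitrary and random and the learner has only the \qaex{} state. That reading would have a much stronger consequence.

\begin{theorem}\label{thm:barrier}
Suppose size-$t$ decision trees can be agnostically learned in quantum time $\mathrm{poly}(n,t,1/\eps)$, for every $\D$ with uniform marginal, from copies of the \qaex{} state. Then they can be so learned from classical random examples alone. The conclusion also holds if the assumed learner has controlled access to a black-box unitary preparing that state, and to its inverse.
\end{theorem}

A parity of $\log_2 n$ bits is a tree of size $n$. The conclusion would therefore learn such parities from noisy classical examples in quantum polynomial time, which no known algorithm does. Theorem~\ref{thm:barrier} is proved in Appendix~\ref{app} and is not used in the proof of Theorem~\ref{thm:informal}. Section~\ref{sec:weak} shows what the \qaex{} state alone does give. This includes the realizable and random classification noise settings treated in \cite{CSB}.

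\subsection{Related Work}

\noindent\textbf{Agnostic boosting.}
Our classical loop and its analysis are Feldman's \texttt{A2boost} \cite[Theorem~3.1]{Fel}, with its two kinds of step merged into one. The squared-error potential, the clipping and the test against $-\sign h$ are his. Kalai and Kanade \cite{KK} independently used such a test, and theirs is the booster quantized in \cite{CSB}. Lemma~\ref{lem:tree} is due to Kushilevitz and Mansour \cite{KM}. We reprove what we need from these papers.

\medskip\noindent\textbf{Fourier sampling.}
Fourier sampling is due to Bernstein and Vazirani \cite{BV}. Bshouty and Jackson \cite{BJ} combined it with classical boosting to learn DNF from quantum examples, and Chatterjee's survey \cite{Cha} describes this route for noiseless decision trees. Caro et al.\ \cite{CHINS} learn parities agnostically from examples with deterministic labels and from their mixture-of-superpositions examples. They leave open the case of random labels with ordinary quantum examples.

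The shortest earlier route we can see is to put their parity learner inside Feldman's booster. That does not handle \qaex{} with random labels. Even for deterministic labels it needs a further argument, since the booster randomizes the labels it hands to the weak learner. Lemma~\ref{lem:sample} replaces the parity learner and settles both points in one calculation. Rounding at a random threshold is a standard device (see \cite{KKMS}). We have not seen the use of two labels, or Theorem~\ref{thm:barrier}, elsewhere.

\medskip\noindent\textbf{Quantum boosting.}
Arunachalam, Dutt, Gheorghiu and de Oliveira \cite{ADGO} give a different quantum agnostic booster and apply it to the phase states of decision trees. Their objective is fidelity with an arbitrary input state. Their analysis has separate structure-learning and parameter-learning stages.

\section{Notation and Preliminaries}\label{sec:prelim}

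\noindent\textbf{Agnostic learning.}
Unmarked expectations are over $(x,y)\sim\D$. For a $\pm1$-valued $g$, put $\cor_\D(g)=\E[y\,g(x)]=1-2\err_\D(g)$. Let $\optcor_\D$ be the largest correlation of a decision tree with at most $t$ leaves. We set $\sign 0=1$, and $\clip$ maps a real number to the nearest point of $[-1,1]$. Time counts gates, bit operations and oracle calls.

\medskip\noindent\textbf{Parities and trees.}
For $S\subseteq[n]$, let $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$.

\begin{lemma}\label{lem:tree}
If a function $r(x,y)$ satisfies $|\E[r\chi_S]|\le\gamma$ for all $S$, then $\E[rc]\le t\gamma$ for every size-$t$ tree $c$.
\end{lemma}
\begin{proof}
The indicator of a leaf is a product of factors $(1\pm(-1)^{x_i})/2$, so it is an average of signed parities. The tree is a signed sum of at most $t$ such indicators.
\end{proof}

\noindent\textbf{Quantum examples.}
Write $\ket{\D_x}=\sum_y\sqrt{\D(y|x)}\ket y$. The \qaex{} state and the two-label example are, respectively,
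\[
\ket{\psi_\D}=2^{-n/2}\sum_x\ket x\ket{\D_x},
\qquad
\ket{\Psi_\D}=2^{-n/2}\sum_x\ket x\ket{\D_x}\ket{\D_x}.
\]
Measuring the first two registers of either gives a classical example. A copy of $\ket{\Psi_\D}$ costs at most two oracle calls in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{The label is an arbitrary function of $x$.} Take one copy of $\ket{\psi_\D}$ and duplicate its label with a CNOT.
\item[(ii)] \emph{$\D$ is arbitrary, and \qaex{} is supplied as Hadamard gates followed by a labeling gate} $\ket x\ket0\mapsto\ket x\ket{\D_x}$. This is the access that the proof in \cite{CSB} needs. Run the labeling gate a second time, on a fresh qubit.
\end{enumerate}
Our learner sees only copies of $\ket{\Psi_\D}$. Polynomially many copies cannot answer a membership query, since changing the label of one instance leaves an overlap of at least $1-2^{-n}$.

\medskip\noindent\textbf{Tail bounds.}
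A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff). An average of $m$ independent variables in $[-a,a]$ differs from its mean by more than $\gamma$ with probability at most $2e^{-m\gamma^2/(2a^2)}$ (Hoeffding).

\section{Quantum Fourier Sampling of the Residual}

\begin{algorithm}[H]
\caption{$\textsc{Sample}(h)$}\label{alg:sample}
\DontPrintSemicolon
\KwIn{One copy of $\ket{\Psi_\D}$ and a circuit for $h:\{0,1\}^n\to[-1,1]$.}
Draw $\theta$ uniformly from $[-2,2]$.\;
Multiply each basis state $\ket{x,y,y'}$ by $\sign(u-\theta)$, where $u=y-h(x)$ if $y=y'$, and $u=0$ otherwise.\;
Apply Hadamard gates to the first register, measure it, and return the outcome $S$.\;
\end{algorithm}

\begin{lemma}\label{lem:sample}
$\textsc{Sample}(h)$ returns each $S$ with probability at least $\frac1{16}\big(\E[(y-h)\chi_S]\big)^2$.
\end{lemma}
\begin{proof}
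Just before the measurement, the overlap of the state with $\ket S\ket+\ket+$ is
\[
a_\theta=\frac1{2^{n+1}}\sum_{x,y,y'}\sqrt{\D(y|x)\D(y'|x)}\;\sign(u-\theta)\,\chi_S(x).
\]
Since $\E_\theta\sign(u-\theta)=u/2$, averaging over $\theta$ removes the terms with $y\ne y'$ and gives $\E_\theta[a_\theta]=\frac14\E[(y-h)\chi_S]$. Hence $\Pr[S]\ge\E_\theta[a_\theta^2]\ge(\E_\theta[a_\theta])^2$, as claimed.
\end{proof}

Below, the values of $h$ are multiples of a number $\tau=2^{-j}$. It is then equivalent to draw $\theta$ from the odd multiples of $\tau/2$ in $[-2,2]$. So the sampler runs exactly, using $j+2$ fair coins and two evaluations of $h$ (one to compute the sign and one to uncompute it).

\section{Learning Decision Trees without Membership Queries}

\subsection{The Agnostic Setting}

\begin{algorithm}[H]
\caption{Agnostic learner for size-$t$ decision trees}\label{alg:main}
\DontPrintSemicolon
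\KwIn{Copies of $\ket{\Psi_\D}$ and parameters $t,\eps,\delta$.}
Let $\tau$ be the largest power of $1/2$ that is at most $\eps/(3t+3)$. Set $m=\lceil16\tau^{-2}\ln(40/(\tau^4\delta))\rceil$ and $h=0$.\;
\For{at most $\tau^{-2}+1$ rounds}{
Run $\textsc{Sample}(h)$ $m$ times. Let $B$ consist of $-\sign h$ and of $\pm\chi_S$ for each $S$ returned at least $m\tau^2/4$ times.\;
On $m$ fresh classical examples, compute the empirical mean of $(y-h(x))\,b(x)$ for every $b\in B$.\;
If some $b$ has empirical mean at least $2\tau$, set $h\leftarrow\clip(h+\tau b)$ for one such $b$. Otherwise return $\sign h$.\;
}
\end{algorithm}

\begin{theorem}[Theorem~\ref{thm:informal}, in full]\label{thm:main}
Let $\D$ have uniform marginal, and let $\eps,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a classical circuit $g$ with $\cor_\D(g)\ge\optcor_\D-\eps$. It uses $\tO(t^4\eps^{-4}\log(1/\delta))$ copies of $\ket{\Psi_\D}$ and time $\tO(nt^6\eps^{-6}\log(1/\delta))$.
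\end{theorem}

\begin{proof}
Write $r=y-h(x)$ for the current residual.

\emph{Sampling.} Call a round good if $B$ contains $\pm\chi_S$ for every $S$ with $|\E[r\chi_S]|\ge3\tau$, and every empirical mean is within $\tau$ of $\E[rb]$. By Lemma~\ref{lem:sample}, each such $S$ is returned with probability at least $\tau^2/2$. So there are at most $2\tau^{-2}$ of them, and each is left out with probability at most $e^{-m\tau^2/16}$. Also $|B|\le9\tau^{-2}$, and each empirical mean is inaccurate with probability at most $2e^{-m\tau^2/8}$. Given the earlier rounds, a round is therefore bad with probability at most $20\tau^{-2}e^{-m\tau^2/16}\le\tau^2\delta/2$. With probability at least $1-\delta$ all rounds are good, and we assume so from now on.

\emph{Termination.} An update has $\E[rb]\ge\tau$, and clipping only moves a value closer to $y$. The new mean squared residual is thus at most
\[
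\E[(r-\tau b)^2]=\E[r^2]-2\tau\E[rb]+\tau^2\le\E[r^2]-\tau^2.
\]
Initially $\E[r^2]=1$. So there are at most $\tau^{-2}$ updates, and the algorithm returns some $g=\sign h$.

\emph{Accuracy.} In the last round, $\E[rb]<3\tau$ for all $b\in B$. Hence $\E[-rg]<3\tau$ and, as the round is good, $|\E[r\chi_S]|<3\tau$ for every $S$. Let $c$ be any size-$t$ tree. Pointwise, $hc\le|h|=hg$. With Lemma~\ref{lem:tree} this gives
\[
\cor_\D(c)-\cor_\D(g)=\E[rc]+\E[-rg]+\E[hc-hg]\le3t\tau+3\tau+0\le\eps.
\]

\emph{Cost.} There are $O(\tau^{-2})$ rounds, each using $2m$ copies. We store $h$ as its list of updates and evaluate it at $x$ by replaying them, in time $\tO(n\tau^{-2})$. Evaluating all of $B$ at $x$ has the same cost. A round therefore takes time $\tO(mn\tau^{-2})$. Finally, $1/\tau=O(t/\eps)$.
\end{proof}

To recover the statement of \cite{CSB}, run the algorithm with accuracy $t\eps$. This takes $\tO(\eps^{-4}\log(1/\delta))$ queries and time $\tO(n\eps^{-6}\log(1/\delta))$, within both of the bounds stated there.

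The proof also covers the mixture-of-superpositions examples of \cite{CHINS}. There each copy is labeled by a fresh random Boolean function $f$ with $\E_f[f(x)]=\E[y\,|\,x]$. Use (i), and average over $f$ as well as $\theta$ in Lemma~\ref{lem:sample}.

\subsection{The Realizable and Random Classification Noise Settings}\label{sec:weak}

The realizable setting falls under case (i). For noisy trees, too, the second label can be dropped. Let $f_{\mathcal B}$ be the Bayes predictor of $\D$, and let $\Delta(g)=\err_\D(g)-\err_\D(f_{\mathcal B})$.

\begin{proposition}\label{prop}
For every $\D$ with uniform marginal, copies of $\ket{\psi_\D}$ suffice to find, with probability at least $1-\delta$ and in time $\mathrm{poly}(n,t,1/\eps,\log(1/\delta))$, a hypothesis $g$ with $\Delta(g)\le\sqrt2\,\Delta(c)+\eps$ for every size-$t$ tree $c$.
\end{proposition}

If the labels come from a tree $c$ and are flipped with probabilities at most $1/2$, which may depend on $x$, then $\Delta(c)=0$. In that case $g$ is within $\eps$ of optimal.

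\begin{proof}
Let $Z=2^{-n}\sum_{x,y}\sqrt{\D(y|x)}\in[1,\sqrt2]$, and define the distribution $\D'(x,y)=2^{-n}\sqrt{\D(y|x)}/Z$. If the amplitudes of $\ket{\psi_\D}$ are multiplied by $v(x,y)$, the overlap with the uniform superposition becomes $Z\,\E_{\D'}[v]/\sqrt2$. We use this twice to run Algorithm~\ref{alg:main} for $\D'$.

First, Algorithm~\ref{alg:sample}, run on $\ket{\psi_\D}$ with $u=y-h(x)$, returns $S$ with probability at least $(\E_{\D'}[r\chi_S])^2/8$, by the same calculation as before.

Second, for $v$ with values in $[0,1]$, attach a qubit $v\ket0+\sqrt{1-v^2}\ket1$, apply Hadamard gates to the other qubits, and measure. The all-zero outcome has probability $p_v=(Z\,\E_{\D'}[v])^2/2$. Thus $\E_{\D'}[v]=\sqrt{p_v/p_1}$ with $p_1\ge1/2$. Taking $v=(2+rb)/4$ and estimating $p_v$ and $p_1$ to within a small multiple of $\tau^2$ gives $\E_{\D'}[rb]$ to within $\tau$.

The termination and accuracy arguments hold for any distribution. So we obtain $g$ with $\Delta'(g)\le\Delta'(c)+\eps/2$, where $\Delta'$ is the excess error over $f_{\mathcal B}$ under $\D'$. Put $p=\D(1|x)$ and $q=1-p$. Disagreeing with $f_{\mathcal B}$ at $x$ adds $2^{-n}|p-q|$ to $\Delta$ and $2^{-n}|\sqrt p-\sqrt q|$ to $Z\Delta'$. Since $1\le\sqrt p+\sqrt q\le\sqrt2$, we have $Z\Delta'\le\Delta\le\sqrt2Z\Delta'$. Therefore $\Delta(g)\le\sqrt2Z(\Delta'(c)+\eps/2)\le\sqrt2\,\Delta(c)+\eps$.
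\end{proof}

\section{Discussion}

The quantum computer is needed only to propose parities, and the rest of the learner is classical. With random labels, the form of the example decides whether those proposals are useful. Two labels suffice for every distribution, while with one label the general problem is as hard as learning from classical data. We do not know whether the factor $\sqrt2$ in Proposition~\ref{prop} can be lowered. Lowering it to $1$ would meet the hypothesis of Theorem~\ref{thm:barrier}.

\appendix
\section{The Barrier for Examples with One Label}\label{app}

We encode classical data in a random distribution whose \qaex{} state is a known vector plus independent fluctuations of mean zero. Polynomially many of these fluctuations are enough to imitate all $2^n$ of them.

\subsection{A Subsampling Lemma}

The step of discarding repeated indices below is familiar from work on pseudorandom states \cite{JLS}.

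\begin{lemma}\label{lem:sub}
Let $e$ be a fixed vector. Let $\xi_x$, for $x$ in a set of size $N$, be independent random vectors of mean zero. Suppose that $e$ and the $\xi_x$ are always mutually orthogonal and that $\|e\|^2+\|\xi_x\|^2=1$. For an independent, uniformly random set $R$ of $M$ indices, put
\[
\phi=e+M^{-1/2}\sum_{x\in R}\xi_x,\qquad \sigma_M=\E\big[(\phi\phi^*)^{\otimes k}\big],
\]
where the expectation is over $R$ and the $\xi_x$. If $k^2\le M\le N$, then $\|\sigma_M-\sigma_N\|_1\le4k/\sqrt M$.
\end{lemma}

\begin{proof}
Expand $\phi^{\otimes k}$ into mutually orthogonal terms. Those in which some $\xi_x$ occurs more than once have total squared norm at most $\binom k2/M\le k^2/(2M)$. The others sum to
\[
\Phi=\sum_{Q\subseteq R,\ |Q|\le k}M^{-|Q|/2}\,V_Q.
\]
Here $V_Q$ is the sum of the tensor products that contain each $\xi_x$ with $x\in Q$ once, and $e$ in all other places. It depends on neither $M$ nor $R$. If $Q\ne Q'$, some $\xi_x$ occurs in just one of $V_Q$ and $V_{Q'}$, so $\E[V_QV_{Q'}^*]=0$. Inserting the probability that $Q\subseteq R$, we get
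\[
\rho_M:=\E[\Phi\Phi^*]=\sum_{|Q|\le k}\ \Bigg(\prod_{i=0}^{|Q|-1}\frac{1-i/M}{N-i}\Bigg)\E[V_QV_Q^*].
\]
The coefficients are nondecreasing in $M$. So $\rho_N-\rho_M$ is positive semidefinite, and its trace norm is at most $1-\operatorname{tr}\rho_M\le k^2/(2M)$.

For vectors of norm at most one, $\|aa^*-bb^*\|_1\le2\|a-b\|$. Hence $\|\sigma_M-\rho_M\|_1$ and $\|\sigma_N-\rho_N\|_1$ are each at most $\sqrt2\,k/\sqrt M$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

Let $\mathcal A$ be the assumed learner. It outputs a Boolean circuit and succeeds with probability at least $2/3$. We are given classical examples from a distribution $\D_0$ with uniform marginal on $\{0,1\}^n$. Put $N=2^n$.

\medskip\noindent\textbf{Encoding.}
Let $\alpha=(\sqrt{17}+1)/6$ and $\beta=(\sqrt{17}-1)/6$, so that $\alpha^2+\beta^2=1$ and $3\alpha=1+3\beta$. For a label $y$ and $z\in\{0,1\}^2$, define the label state
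\[
v_{y,z}=\begin{cases}\ket{{-y}}&\text{if }z=00,\\ \alpha\ket y+\beta\ket{{-y}}&\text{otherwise.}\end{cases}
\]
Its average over $z$ is $\bar v=\frac{3\alpha}4(\ket{1}+\ket{{-1}})$, which does not depend on $y$. But measuring $v_{y,z}$ for a uniform $z$ gives a label of mean $\kappa y$, where
\[
\kappa=\frac{3(\alpha^2-\beta^2)-1}{4}=\frac{\sqrt{17}-3}{12}>0.
\]

Independently for each $x$, draw $y_x\sim\D_0(\cdot|x)$ and a uniform $s_x\in\{0,1\}^2$. Let $\D$ be the distribution whose instance $(x,z)$ is uniform on $n+2$ bits and has label state $v_{y_x,z\oplus s_x}$. Then $\ket{\psi_\D}=e+N^{-1/2}\sum_x\xi_x$, where
\[
e=\ket+^{\otimes(n+2)}\otimes\bar v,\qquad
\xi_x=\ket x\otimes\frac12\sum_z\ket z\otimes(v_{y_x,z\oplus s_x}-\bar v).
\]
The last bracket averages to zero both over $z$ and over $s_x$. The first fact gives $\xi_x\perp e$ and $\|e\|^2+\|\xi_x\|^2=1$, and the second shows that $\xi_x$ has mean zero. So Lemma~\ref{lem:sub} applies.

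\medskip\noindent\textbf{Small domains.}
Suppose that $\mathcal A$, on $n+2$ bits and with accuracy $\kappa\eps/4$, uses $k$ copies and outputs at most $\ell$ bits. Put $M=10^4k^2$. We may assume that $N\ge C(M^2+\ell/\eps^2)$ for a large constant $C$. Otherwise $N$ is polynomial in $n$, $t$ and $1/\eps$, and we take the majority label at each point in a sample of size $O(N/\eps^2)$. This is within $\eps$ of the best Boolean function, by Hoeffding's bound and a union bound over all $2^N$ functions.

\medskip\noindent\textbf{Learning $\D$ suffices.}
For a fixed $g(x,z)$, the quantity $\cor_\D(g)$ is an average of $N$ independent variables in $[-1,1]$. Its mean is $\frac\kappa4\sum_z\cor_{\D_0}(g(\cdot,z))$. Let $c$ be an optimal tree for $\D_0$, viewed as a tree that ignores $z$. By Hoeffding's bound, with probability at least $0.99$, the correlations of $c$ and of all the fewer than $2^{\ell+1}$ possible outputs are within $\kappa\eps/8$ of their means. If this happens and $\mathcal A$ succeeds on $\D$, its output satisfies
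\begin{equation}\label{eq:good}
\frac14\sum_z\cor_{\D_0}(g(\cdot,z))\ge\optcor_{\D_0}-\frac\eps2.
\end{equation}
This condition does not mention $\D$. So on input $\sigma_N$ the output satisfies \eqref{eq:good} with probability at least $2/3-0.01$. By Lemma~\ref{lem:sub}, on input $\sigma_M$ it does so with probability at least $2/3-0.03$.

\medskip\noindent\textbf{Simulation.}
Draw $M$ examples from $\D_0$. Their instances are distinct with probability at least $0.99$. Conditioned on this, they give a uniform set $R$ and correctly distributed labels $y_x$ for $x\in R$. We draw the shifts $s_x$ ourselves, and then know $\phi$ explicitly.

Hadamard gates on $z$, followed by Hadamard gates on $x$ controlled on $z=00$, turn $\phi$ into a vector with $O(M)$ known nonzero amplitudes. Such a vector can be prepared on an index register and then mapped reversibly to its support. So we can prepare $\phi^{\otimes k}$ to error $0.01$ in polynomial time, and its average is $\sigma_M$.

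Run $\mathcal A$ on this state. Use $O(1/\eps^2)$ fresh examples to estimate the correlations of the four functions $g(\cdot,z)$ to within $\eps/4$, with probability at least $0.99$, and return the one with the largest estimate. By \eqref{eq:good}, the result is within $\eps$ of $\optcor_{\D_0}$ with probability at least $2/3-0.06>1/2$. Repetition and validation raise this probability as usual.

\medskip\noindent\textbf{Black-box unitaries.}
We simulate the unitary with copies of a state, as is done in \cite{TWZ}. Let the initial state $\ket\bot$ be distinguished from the examples by a flag qubit, and put $\omega=(\ket\bot-\ket{\psi_\D})/\sqrt2$. The reflection $U=I-2\omega\omega^*=\exp(-i\pi\omega\omega^*)$ maps $\ket\bot$ to $\ket{\psi_\D}$ and is its own inverse. A black-box learner must work with this preparation unitary.

For any state $\rho$, controlled-$\exp(-i\pi\rho)$ can be implemented efficiently, to diamond-norm error $\eta$, from $O(1/\eta)$ copies of $\rho$ (\cite{LMR}; see \cite[Theorem~1 and Remarks~2--3]{KLLOY}). A learner making $q$ calls thus becomes, up to error $0.01$, one that uses $k=O(q^2)$ copies of $\omega$. Lemma~\ref{lem:sub} applies to $\omega$, with $(\ket\bot-e)/\sqrt2$ in place of $e$ and $-\xi_x/\sqrt2$ in place of $\xi_x$. The rest of the argument is unchanged, except that the Hadamard gates in the simulation are controlled on the flag. \qed

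\end{document}
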